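\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tC}{\widetilde{C}}

\begin{document}

\title[Joint normality of the characterizing statistics]
{An elementary proof of the joint normality of L\^o's characterizing
statistics for the extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Domain of attraction, intermediate order statistics, Hill
estimator, moment estimator, asymptotic linearity}

\begin{abstract}
Consider a sample from a distribution in any of the three extremal domains of
attraction. L\^o obtained the joint asymptotic normality of eight statistics
built on its $k$ and $\ell$ largest logarithms, by means of a weighted
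approximation of the empirical process. We derive this theorem from
Chebyshev's inequality and the central limit theorem for bounded summands. Each
statistic is reduced to a sum of independent variables, and the limiting
covariances are inner products in $L^2(0,1)$. The levels need only satisfy
$\ell\to\infty$, $\ell/k\to0$ and $k/n\to0$. We correct some constants in the
original statement and find exactly when its centering sequences may be used.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Mason \cite{mason} showed that the convergence of Hill's statistic \cite{hill}
characterizes the Fr\'echet domain of attraction. L\^o \cite{loa} introduced a
family of statistics to play this role for all three domains; it includes a
form of the second moment of Dekkers, Einmahl and de Haan \cite{deh}. The main
theorem of L\^o \cite[Section 7]{lob} gives the joint Gaussian limit of eight of
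these statistics. Its proof, the only one we know of, follows the method of
Cs\"org\H{o} and Mason \cite{cm}. The empirical process is replaced by Brownian
bridges under single and double integrals, with the weighted bounds of
\cite{cchm}, and the remainders are estimated for each statistic and each domain.

Shorter arguments exist for related statistics. For heavy tails and one
threshold, Segers \cite{segers} and Kevei, Oluoch and Viharos \cite{kov} obtain
a normal limit with random centering, the excesses being conditionally
independent given the threshold; the centering is then treated separately.
Closest to our method is the comparison of a random threshold with a
deterministic one, found in Hsing \cite{hsing}, Stupfler \cite{stupfler} and
Daouia, Hachem and Stupfler \cite{dhs}. We borrow this idea, together with
Ghosh's argument \cite{ghosh} for sample quantiles. Inequality \eqref{count}
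below is the monotonicity bound familiar from the study of integrated quantiles
at a fixed level; see \cite{gwz} for that subject.

Two observations make the proof short. First, \eqref{count} moves both ends of
every integral to deterministic positions, in all domains at once and regardless
of ties. Secondly, the sums that remain depend continuously on a function in
$L^2(0,1)$, uniformly in $n$. The approximation of a process is thereby replaced
by dominated convergence of nonrandom functions. No lemma of \cite{loa} or
\cite{lob} is used.

Let $X_1,X_2,\dots\geq1$ be independent with distribution function $F$. Let $G$
be the distribution function of $Y_i=\log X_i$, let $y_0\le\infty$ be its upper
endpoint, and put $Q(u)=G^{-1}(1-u)$. We may take $Y_i=Q(U_i)$ with the $U_i$
independent and uniform on $(0,1)$. As in \cite{lob}, the hypothesis
$F\equiv(f,b)\in\Gamma$ means that $F$ lies in the Gumbel, Fr\'echet or Weibull
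domain, and that the corresponding representation of de Haan or Karamata (see
\cite{dehaan}) is
\begin{equation}\label{rep}
Q(u)=\begin{cases}
d-L(u)+\int_u^1L(t)t^{-1}dt, & F\in D(\Lambda),\\
-\alpha^{-1}\log u+\log L(u), & F\in D(\phi_\alpha),\\
y_0-u^{1/\gamma}L(u), & F\in D(\psi_\gamma).
\end{cases}
\end{equation}
Here $L(u)=c(1+f(u))\exp\int_u^1b(t)t^{-1}dt$ with $c>0$, and $f(u),b(u)\to0$ as
$u\to0$. We put $\gamma=\infty$ in the first two cases, and $\theta=1/\gamma$ in
all three. The integers $k=k(n)$ and $\ell=\ell(n)$ satisfy
\begin{equation}\label{levels}
\ell\to\infty,\qquad \ell/k\to0,\qquad k/n\to0 .
\end{equation}

For $1\le m<n$ write
\[
q_m=Q(m/n),\qquad \tq_m=Y_{n-m,n}=Q(U_{m+1,n}),\qquad
N(t)=\#\{i\le n:Y_i>t\},
\]
and let $x_n=q_k$, $z_n=q_\ell$, $C_n=z_n-x_n$, $\tC_n=\tq_\ell-\tq_k$. For
$p=1,2$ and $1\le j<m$ set
\begin{align*}
S_p(m,j)&=\frac1m\int_{\tq_m}^{\tq_j}(t-\tq_m)^{p-1}N(t)\,dt,\\
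\mu_p(m,j)&=\frac nm\int_{q_m}^{q_j}(t-q_m)^{p-1}(1-G(t))\,dt,
\qquad R_p(x)=\frac{\E(Y_1-x)_+^p}{p!\,(1-G(x))}.
\end{align*}
L\^o's two basic statistics are $T_n(2,m,j)=S_1(m,j)$ and $A_n(1,m,j)=S_2(m,j)$.
The others are, for a fixed $\nu>0$,
\begin{gather*}
T_n(1)=\frac{S_1(k,\ell)}{\sqrt{S_2(k,\ell)}},\qquad
T_n(3)=\frac{n^{-\nu}\tC_n}{S_1(k,\ell)},\qquad T_n(5)=S_1(\ell,1),\\
T_n(6)=\frac{S_1(\ell,1)}{\tC_n},\quad
T_n(7)=\frac{S_2(\ell,1)}{\tC_n^2},\quad
T_n(8)=\frac{n^{-\nu}}{\tC_n},\quad
T_n(9)=\frac{y_0-\tq_\ell}{y_0-\tq_k},
\end{gather*}
the last one being used only when $\gamma<\infty$.

Our only regularity condition is
\begin{equation}\label{reg}
\sqrt m\,\{f(U_{m+1,n})-f(m/n)\}\to_P0\qquad\text{for }m=k\text{ and }m=\ell .
\end{equation}
Each of the three alternative regularity conditions of \cite{lob} implies it
(Remark \ref{remreg}). \emph{We assume \eqref{rep}, \eqref{levels} and
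\eqref{reg} throughout.}

The statement printed in \cite{lob} cannot be taken verbatim. Where a definition
is missing or misprinted there, we adopt the one used in its proofs. This
concerns $A_n$, $T_n(3)$, the standardization of $T_n(8)$ and $T_n(9)$, and the
growth condition on $\ell$. In addition, several covariance entries, two
normalizations and one borderline case of the centering are incorrect. These are
documented and corrected in Section \ref{sec6}.

Section \ref{sec2} introduces the sums that carry the Gaussian limit. Sections
\ref{sec3} and \ref{sec4} expand $S_p$ and $\tC_n$ in terms of them, and Section
\ref{sec5} does so for the ratios. The multivariate result is Theorem
\ref{main} in Section \ref{sec6}.

\section{Description of the Gaussian limits}\label{sec2}

For $g\in L^2(0,\infty)$ let
\[
W_m(g)=\frac1{\sqrt m}\sum_{i=1}^n\{g(nU_i/m)-\E g(nU_i/m)\}.
\]
This is linear in $g$, and by independence
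\begin{equation}\label{contr}
\E W_m(g)^2\le\frac nm\,\E g(nU_1/m)^2\le\|g\|^2,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. Functions on $(0,1]$, \emph{constants
included}, are extended by zero. In particular
\[
Z_m:=W_m(1)=m^{-1/2}\big(\#\{i\le n:U_i\le m/n\}-m\big)=O_P(1).
\]

\begin{lemma}\label{clt}
The finite-dimensional distributions of $(W_k,W_\ell)$ on $L^2(0,1)$ converge to
those of two independent centered Gaussian families, each with covariance
$\langle g,\bar g\rangle=\int_0^1g\bar g$.
\end{lemma}

\begin{proof}
By linearity and the Cram\'er--Wold device, it is enough to prove that
$W_k(g)+W_\ell(\bar g)\to_d\mathcal N(0,\|g\|^2+\|\bar g\|^2)$. By \eqref{contr}
and density we may take $g$ and $\bar g$ bounded. We then have a sum of $n$
independent centered terms, uniformly $O(\ell^{-1/2})$. Since
$\bar g(nU_i/\ell)$ vanishes outside an event of probability $\ell/n$, the
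variance of the sum is $\|g\|^2+\|\bar g\|^2+O(\sqrt{\ell/k})+O(k/n)$.
Lindeberg's theorem applies.
\end{proof}

The functions we need are polynomials in $h(s)=\int_s^1t^{\theta-1}dt$, $s>0$.
As $-sh'(s)=1-\theta h(s)$, integration by parts gives
\begin{equation}\label{rp}
r_p:=\frac1{p!}\int_0^1h^p=\frac{r_{p-1}}{1+p\theta}\quad(p\ge1),\qquad r_0=1.
\end{equation}
For $p=1,2$ define on $(0,1]$
\[
e_p=\frac{h^p}{p!\,r_p}-1,\qquad
g_p=e_p-p\theta=\frac{h^p/p!-r_{p-1}}{r_p}.
\]
Then $\langle e_p,1\rangle=0$ and
$w_{pq}:=\langle e_p,e_q\rangle=\binom{p+q}{p}r_{p+q}/(r_pr_q)-1$. Hence
\begin{equation}\label{gram}
\begin{gathered}
w_{11}=\frac1{1+2\theta},\qquad w_{12}=\frac2{1+3\theta},\qquad
w_{22}=\frac{5+11\theta}{(1+3\theta)(1+4\theta)},\\
\sigma_{pq}:=\langle g_p,g_q\rangle=w_{pq}+pq\theta^2,\qquad
\langle g_p,1\rangle=-p\theta .
\end{gathered}
\end{equation}

L\^o's theorem also asserts closeness in probability to a Gaussian vector. For
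this it is stated on the probability space of \cite{cchm}, which carries Brownian
bridges $B_n$ such that the uniform empirical process $\alpha_n$ satisfies, for
$0<\kappa<1/4$,
\begin{equation}\label{space}
\sup_{1/n\le u\le1-1/n}
\frac{|\alpha_n(u)-B_n(u)|}{(u(1-u))^{1/2-\kappa}}=O_P(n^{-\kappa}).
\end{equation}
The next lemma serves only to recover that formulation. Our limit laws do not
depend on it.

\begin{lemma}\label{bridge}
Suppose \eqref{space} holds, and let
$W_m^B(g)=\sqrt{n/m}\int_0^{m/n}g(nu/m)\,dB_n(u)$. Then
$W_m(g)-W_m^B(g)\to_P0$ for $g\in L^2(0,1)$ and $m=k,\ell$.
\end{lemma}

\begin{proof}
For the indicator of $(0,t]$, the difference equals
$\sqrt{n/m}\,(\alpha_n-B_n)(tm/n)=O_P(m^{-\kappa})$. These indicators span a
dense subspace, and $W_m^B$, like $W_m$, is linear and satisfies
$\E W_m^B(g)^2\le\|g\|^2$.
\end{proof}

\section{Limit laws for $T_n(2,m,j)$ and $A_n(1,m,j)$}\label{sec3}

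\subsection{Statement of the result}

In the three cases of \eqref{rep}, let $a(u)$ be $L(u)$, $1/\alpha$ and
$\theta u^\theta L(u)$ respectively. Put $a_m=a(m/n)$.

\begin{theorem}\label{basic}
Let $(m,j)$ be $(k,\ell)$ or $(\ell,1)$, and let $p=1,2$. Then
$\mu_p(m,j)\sim R_p(q_m)\sim r_pa_m^p$ and
\[
\sqrt m\left(\frac{S_p(m,j)}{\mu_p(m,j)}-1\right)=W_m(g_p)+o_P(1).
\]
\end{theorem}

\subsection{Proofs}

We begin with the nonincreasing function
\[
H_u(s)=\frac{Q(us)-Q(u)}{a(u)} .
\]

\begin{lemma}\label{rv}
The following hold as $u\to0$.
\begin{enumerate}
\item[(i)] $H_u(s)\to h(s)$ for each $s>0$. For each $\varepsilon>0$ there is a
$K$ such that, for all small $u$ and all $0<s\le1$,
\[
0\le H_u(s)\le Ks^{-\varepsilon},\qquad
K^{-1}s^{\theta+\varepsilon}\le a(us)/a(u)\le Ks^{\theta-\varepsilon}.
\]
\item[(ii)] If also $s\to1$, then $H_u(s)=(1+o(1))(1-s)+O(|f(us)-f(u)|)$.
\item[(iii)] $R_p(Q(u))\sim r_pa(u)^p$.
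\end{enumerate}
\end{lemma}

\begin{proof}
Put $L_u(s)=L(us)/L(u)$. In the three cases of \eqref{rep}, $H_u(s)$ equals
\begin{equation}\label{three}
1-L_u(s)+\int_s^1L_u(t)\frac{dt}t,\qquad -\log s+\alpha\log L_u(s),\qquad
\gamma\big(1-s^\theta L_u(s)\big).
\end{equation}
By the definition of $L$, uniformly as $\max(u,us)\to0$,
\[
\log L_u(s)=(1+o(1))\{f(us)-f(u)\}+o(1)\log s .
\]
So $L_u\to1$ locally uniformly, and
$(s/e)^{\varepsilon}\le L_u(s)\le(e/s)^{\varepsilon}$ for $s\le1$ and small $u$.
This gives (i). If $s\to1$, both $\log L_u(s)$ and $L_u(s)-1$ are
$o(|1-s|)+O(|f(us)-f(u)|)$, and \eqref{three} gives (ii).

For (iii), dominated convergence yields
\[
\E(Y_1-Q(u))_+^p=u\,a(u)^p\int_0^1H_u^p\sim p!\,r_p\,u\,a(u)^p .
\]
For fixed $s<1$ we have $h(s)>0$, so eventually $Q(us)>Q(u)$, whence
$us\le1-G(Q(u))\le u$. Thus $1-G(Q(u))\sim u$.
\end{proof}

Next we compare the random thresholds with the deterministic ones. Put
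$\delta_m=\tq_m-q_m$.

\begin{lemma}\label{thr}
For $1\le m<n$ and all $t$ strictly between $q_m$ and $\tq_m$,
\begin{equation}\label{count}
|N(t)-m|\le\sqrt m\,|Z_m| .
\end{equation}
Moreover $\delta_1=O_P(a_1)$, and
\begin{equation}\label{quant}
\delta_m=a_mm^{-1/2}(Z_m+o_P(1))\qquad\text{for }m=k,\ell .
\end{equation}
\end{lemma}

\begin{proof}
Exactly $m+\sqrt mZ_m$ of the $U_i$ are at most $m/n$, and $Q$ is nonincreasing.
So $m+\sqrt mZ_m\le N(t)\le m$ if $\tq_m<t<q_m$, while
$m<N(t)\le m+\sqrt mZ_m$ if $q_m<t<\tq_m$. This is \eqref{count}.

The variable $nU_{2,n}$ lies in $[1/t,t]$ with probability at least $1-3/t$. By
monotonicity and Lemma \ref{rv}(i), $\delta_1/a_1=H_{1/n}(nU_{2,n})=O_P(1)$.

Now let $m=k$ or $\ell$, and $\xi=\sqrt m\,(nU_{m+1,n}/m-1)$. For fixed real $t$
and large $n$,
\[
\xi\le t\iff t+W_m\big(\mathbf 1_{(0,1+t/\sqrt m]}\big)>0,
\]
since both sides say that more than $m$ of the $U_i$ are at most
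$(m+t\sqrt m)/n$. By \eqref{contr}, the $W_m$ term is $Z_m+o_P(1)$. Fix
$\varepsilon,K>0$. With probability tending to one, this error is less than
$\varepsilon$ in absolute value at each of the finitely many
$t\in\varepsilon\mathbb Z$ with $|t|\le K+2\varepsilon$. If also $|Z_m|\le K$,
choose such points with $t_++Z_m\in[\varepsilon,2\varepsilon]$ and
$t_-+Z_m\in[-2\varepsilon,-\varepsilon]$. Then $t_-<\xi\le t_+$, so
$|\xi+Z_m|\le2\varepsilon$. As $\mathbb P(|Z_m|>K)\le K^{-2}$, we get
$\xi=-Z_m+o_P(1)$. Finally $\delta_m/a_m=H_{m/n}(1+\xi/\sqrt m)$, so Lemma
\ref{rv}(ii) and \eqref{reg} give \eqref{quant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{basic}]
We use Lemma \ref{rv}(i) with $\varepsilon=1/8$. With oriented integrals,
\[
mS_p(m,j)=\Big(\int_{\tq_m}^{q_m}+\int_{q_m}^{q_j}+\int_{q_j}^{\tq_j}\Big)
(t-\tq_m)^{p-1}N(t)\,dt=:J_-+J+J_+ .
\]

\emph{Deterministic thresholds.} Put $h_{n,p}(s)=H_{m/n}(\max(s,j/m))^p/p!$ on
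$(0,1]$. Then
\begin{align*}
M_p&:=\int_{q_m}^{q_j}(t-q_m)^{p-1}N(t)\,dt\\
&=\frac1{p!}\sum_{i=1}^n(\min(Y_i,q_j)-q_m)_+^p
=a_m^p\sum_{i=1}^nh_{n,p}(nU_i/m),
\end{align*}
and $\E M_p=m\mu_p(m,j)$. By dominated convergence, $h_{n,p}\to h^p/p!$ in
$L^2(0,1)$. Therefore
\begin{equation}\label{mean}
\mu_p(m,j)=a_m^p\int_0^1h_{n,p}\sim r_pa_m^p,
\end{equation}
which with Lemma \ref{rv}(iii) is the first assertion. By \eqref{contr},
\begin{equation}\tag{S1}
M_p-m\mu_p(m,j)=\sqrt m\,a_m^p\{W_m(h^p/p!)+o_P(1)\}.
\end{equation}

\emph{The lower threshold.} By \eqref{count}, $N(t)=m(1+o_P(1))$ uniformly on the
range of $J_-$. For $p=1$ we have $J=M_1$ and $J_-=-m\delta_m(1+o_P(1))$. For
$p=2$ we have $J=M_2-\delta_mM_1$, where $M_1=ma_m(r_1+o_P(1))$ by (S1), and
$J_-=O_P(m\delta_m^2)=O_P(a_m^2)$. In both cases \eqref{quant} gives
\begin{equation}\tag{S2}
J_-+J-M_p=-\sqrt m\,a_m^p\{r_{p-1}Z_m+o_P(1)\}.
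\end{equation}

\emph{The upper threshold.} By \eqref{count} at level $j$,
\[
|J_+|\le|\delta_j|\,(j+\sqrt j\,|Z_j|)\,
(q_j-q_m+|\delta_j|+|\delta_m|)^{p-1}.
\]
Here $\delta_j=O_P(a_j/\sqrt j)$ and $\delta_m=o_P(a_m)$ by Lemma \ref{thr}. Both
$a_j$ and $q_j-q_m$ are $O(a_m(m/j)^{1/8})$ by Lemma \ref{rv}(i). Hence
\begin{equation}\tag{S3}
J_+=O_P\big(\sqrt m\,a_m^p\,(j/m)^{1/4}\big)=o_P(\sqrt m\,a_m^p).
\end{equation}
Add (S1), (S2) and (S3), divide by $\sqrt m\,\mu_p(m,j)$, and recall that
$r_pg_p=h^p/p!-r_{p-1}$.
\end{proof}

\begin{remark}\label{remreg}
Write $u=m/n$ and $V=U_{m+1,n}$. The alternative conditions (1.7)--(1.9) of
\cite{lob}, in the form in which its Section 3 applies them, are:
\begin{enumerate}
\item[(a)] $tf'(t)\to0$ as $t\to0$;
\item[(b)] $\sqrt m\max(|f(u)|,|f(V)|)\to_P0$;
\item[(c)] $f=f_1(1+f_2)$, where $f_1$ satisfies (a), $f_2$ tends to $0$ at $0$,
and $\sqrt m\,f_1(u)\max(|f_2(u)|,|f_2(V)|)\to_P0$.
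\end{enumerate}
We showed $V/u-1=O_P(m^{-1/2})$ without using \eqref{reg}. So (a) implies
\eqref{reg} by the mean value theorem. That (b) does is clear, and for (c) write
\[
f(V)-f(u)=(f_1(V)-f_1(u))(1+f_2(V))+f_1(u)(f_2(V)-f_2(u)).
\]
It makes no difference if the conditions are written with $U_{m,n}$. Indeed the
densities of $V$ and $U_{m,n}$ have ratio $(n-m)t/(m(1-t))$, which tends to $1$
for $t\sim u$, so their total variation distance tends to $0$.
\end{remark}

\section{Limit law for the spacing $\tC_n$}\label{sec4}

Which end of the spacing dominates is decided by
$\lambda_n=\sqrt{\ell/k}\;C_n/a_\ell$.

\begin{theorem}\label{spacing}
We have $C_n/a_k\to\gamma$ and $C_n/a_\ell\to\infty$. Also $\lambda_n\to0$ if
$2<\gamma\le\infty$, and $\lambda_n\to\infty$ if $\gamma<2$. For every $\gamma$,
\begin{equation}\label{C}
\sqrt k\,(\tC_n/C_n-1)=\lambda_n^{-1}(Z_\ell+o_P(1))-\theta Z_k+o_P(1),
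\end{equation}
and $\tC_n/C_n-1=o_P(\ell^{-1/2})$.
\end{theorem}

\begin{proof}
For fixed $s>1$ and large $n$, monotonicity gives
\[
C_n/a_k\ge H_{k/n}(1/s)\to h(1/s),\qquad C_n/a_\ell\ge-H_{\ell/n}(s)\to-h(s).
\]
As $s\to\infty$ these limits tend to $\gamma$ and $\infty$. Since
$C_n/a_k=H_{k/n}(\ell/k)\le\gamma$ by \eqref{three}, the first two claims
follow. With Lemma \ref{rv}(i) we now get
\[
\lambda_n=\sqrt{\ell/k}\;H_{k/n}(\ell/k)\,a_k/a_\ell=(k/\ell)^{\theta-1/2+o(1)} .
\]
Formula \eqref{C} is \eqref{quant} applied to $\tC_n-C_n=\delta_\ell-\delta_k$,
because $a_k/C_n\to\theta$. The last claim follows from \eqref{C} and
$\sqrt{\ell/k}\,\lambda_n^{-1}=a_\ell/C_n\to0$.
\end{proof}

\section{Limit laws for the ratios}\label{sec5}

Abbreviate
\begin{equation}\label{cent}
\mu=\mu_1(k,\ell),\quad\tau=\mu_2(k,\ell),\quad
\mu'=\mu_1(\ell,1),\quad\tau'=\mu_2(\ell,1),
\end{equation}
and let $\rho=r_1/\sqrt{r_2}=\sqrt{(1+2\theta)/(1+\theta)}$. The rows of the
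following table are numbered as in \cite{lob}.

\begin{center}
\small\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|l|l|l|l}
$i$ & statistic & centering $c_n(i)$ & norming $v_n(i)$ & linear term\\ \hline
$1$ & $T_n(1)$ & $\mu/\sqrt\tau$ & $\sqrt k$ & $\rho W_k(e_1-e_2/2)$\\
$0$ & $A_n(1,k,\ell)$ & $\tau$ & $\sqrt k/R_2(x_n)$ & $W_k(g_2)$\\
$2$ & $T_n(2,k,\ell)$ & $\mu$ & $\sqrt k/R_1(x_n)$ & $W_k(g_1)$\\
$3^*$ & $n^\nu T_n(3)$ & $C_n/\mu$ & $\sqrt k$ & $-(\gamma+1)W_k(e_1)$\\ \hline
$3$ & $n^\nu T_n(3)$ & $C_n/\mu$ & $\sqrt\ell\,R_1(x_n)/R_1(z_n)$ &
 $(1+\theta)Z_\ell$\\
$5$ & $T_n(5)$ & $\mu'$ & $\sqrt\ell/R_1(z_n)$ & $W_\ell(g_1)$\\
$6$ & $1/T_n(6)$ & $C_n/\mu'$ & $\sqrt\ell\,R_1(z_n)/C_n$ & $-W_\ell(g_1)$\\
$7$ & $1/T_n(7)$ & $C_n^2/\tau'$ & $\sqrt\ell\,R_2(z_n)/C_n^2$ &
 $-W_\ell(g_2)$\\
$8$ & $n^{-\nu}/T_n(8)$ & $C_n$ & $\sqrt\ell/R_1(z_n)$ & $(1+\theta)Z_\ell$\\
$9$ & $T_n(9)$ & $\frac{y_0-z_n}{y_0-x_n}$ & $\sqrt\ell\,R_1(x_n)/R_1(z_n)$ &
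 $-\theta Z_\ell$
\end{tabular}
\end{center}

\noindent Let $T_n^*(i)$ be the statistic of row $i$, centered at $c_n(i)$ and
multiplied by $v_n(i)$.

\begin{theorem}\label{ratios}
Each $T_n^*(i)$ equals its linear term plus $o_P(1)$. Here rows $3$ and $8$
require $2<\gamma\le\infty$, row $3^*$ requires $\gamma<2$, and row $9$ requires
$\gamma<\infty$.
\end{theorem}

\begin{proof}
For a statistic $S$ with centering $c$, write $\Delta S=S/c-1$, so that
$T_n^*(i)=v_n(i)c_n(i)\Delta S$. Each statistic in the table is a product of
powers of the $S_p$, of $\tC_n$ and of the $y_0-\tq_m$. Its centering is the same
product of the $\mu_p$, of $C_n$ and of the $y_0-q_m$. The relative errors of the
factors are given by Theorems \ref{basic} and \ref{spacing} and, since
$y_0-q_m=\gamma a_m$ for $\gamma<\infty$, by
\begin{equation}\label{end}
\sqrt m\,\Delta(y_0-\tq_m)=-\theta\sqrt m\,\delta_m/a_m=-\theta Z_m+o_P(1).
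\end{equation}
They all tend to zero in probability. So the factors are positive with
probability tending to one, and Taylor's formula shows that for factors $V_r$
and exponents $t_r$,
\[
\Delta\prod_rV_r^{t_r}=\sum_r(t_r+o_P(1))\,\Delta V_r .
\]

In rows $0$ and $2$ we have $v_nc_n\sim\sqrt k$, and in row $1$ we have
$v_nc_n\sim\rho\sqrt k$. These rows follow from Theorem \ref{basic} and
$g_1-g_2/2=e_1-e_2/2$. In rows $5$, $6$, $7$ and $9$ we have
$v_nc_n\sim\sqrt\ell$. They follow from Theorem \ref{basic} and \eqref{end},
since $\Delta\tC_n$ and $\Delta(y_0-\tq_k)$ are $o_P(\ell^{-1/2})$.

For the remaining rows use \eqref{C} and its consequence
\begin{equation}\label{T3}
\sqrt k\,\Delta(n^\nu T_n(3))=\lambda_n^{-1}(Z_\ell+o_P(1))-W_k(e_1)+o_P(1).
\end{equation}
In rows $3$ and $8$ we have $v_nc_n\sim(1+\theta)\lambda_n\sqrt k$ and
$\lambda_n\to0$. In row $3^*$ we have $v_nc_n\sim(\gamma+1)\sqrt k$ and
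$\lambda_n\to\infty$.
\end{proof}

\section{Joint normality of the characterizing vectors}\label{sec6}

L\^o's vector $\mathbb T_n^*\in\mathbb R^8$ has the coordinates $T_n^*(i)$, with
$i$ running through two blocks:
\begin{enumerate}
\item[(a)] $(1,0,2)$ and $(3,5,6,7,8)$, if $F\in D(\Lambda)$ or
$F\in D(\phi_\alpha)$;
\item[(b)] $(1,0,2)$ and $(3,5,6,7,9)$, if $F\in D(\psi_\gamma)$ with
$\gamma>2$;
\item[(c)] $(1,0,2,3^*)$ and $(5,6,7,9)$, if $F\in D(\psi_\gamma)$ with
$\gamma<2$.
\end{enumerate}

\begin{theorem}\label{main}
Let $F\equiv(f,b)\in\Gamma$, and assume \eqref{levels} and \eqref{reg}. In each
of the three cases, $\mathbb T_n^*$ converges in distribution to a centered
Gaussian vector whose two blocks are independent. In cases {\rm(a)} and {\rm(b)}
the covariance matrices of the blocks have, in the notation of \eqref{gram}, the
lower triangles
\[
\Sigma^*=\begin{pmatrix}
\dfrac{1+\theta+6\theta^2}{4(1+\theta)(1+3\theta)(1+4\theta)}&&\\[3mm]
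\dfrac{\rho\,(5\theta-1)}{2(1+3\theta)(1+4\theta)}&\sigma_{22}&\\[3mm]
\dfrac{\rho\,\theta}{(1+2\theta)(1+3\theta)}&\sigma_{12}&\sigma_{11}
\end{pmatrix}
\]
and
\[
\Sigma^{**}=\begin{pmatrix}
(1+\theta)^2&&&&\\
-\theta(1+\theta)&\sigma_{11}&&&\\
\theta(1+\theta)&-\sigma_{11}&\sigma_{11}&&\\
2\theta(1+\theta)&-\sigma_{12}&\sigma_{12}&\sigma_{22}&\\
\omega(1+\theta)&-\omega\theta&\omega\theta&2\omega\theta&\omega^2
\end{pmatrix},
\]
where $\omega=1$ in case {\rm(a)} and $\omega=-\theta$ otherwise. In case
{\rm(c)}, delete the first row and column of $\Sigma^{**}$, and append to
$\Sigma^*$ the row
\[
\Big(-\frac{\rho\,(1+\theta)}{(1+2\theta)(1+3\theta)},\ -(\gamma+1)w_{12},\
-(\gamma+1)w_{11},\ (\gamma+1)^2w_{11}\Big).
\]
On a probability space where \eqref{space} holds,
$\mathbb T_n^*=\mathbb G_n+o_P(1)$, where $\mathbb G_n$ is the Gaussian vector
obtained by replacing $W_m$ with $W_m^B$ in the linear terms. The covariance
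matrix of $\mathbb G_n$ tends to that of the limit.
\end{theorem}

\begin{proof}
By Theorem \ref{ratios}, up to $o_P(1)$, each coordinate of the first block is
$W_k(g)$ and each coordinate of the second is $W_\ell(g)$, for a fixed linear
combination $g$ of $1,e_1,e_2$. Lemma \ref{clt} gives the convergence and the
independence. The covariances are the inner products of these functions, read
from \eqref{gram}. For instance, the first column of $\Sigma^*$ consists of
\[
\rho^2(w_{11}-w_{12}+w_{22}/4),\qquad \rho(w_{12}-w_{22}/2),\qquad
\rho(w_{11}-w_{12}/2).
\]
Lemma \ref{bridge} gives the approximation by $\mathbb G_n$. For Gaussian
vectors, convergence in distribution implies convergence of the covariances.
\end{proof}

The centerings \eqref{cent} are truncated at the same level as the statistics.
Those of \cite{lob} are $\mu_p(k,i)$ and $\mu_p(\ell,i)$ with $i=1$ or, in
places, $i=0$, where $q_0=y_0$. They are used there under the condition
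$\ell=o(k^{1/2-\eta})$, with $\eta\geq0$. We now determine when they are valid.

\begin{corollary}\label{centering}
Let $i=0$ or $1$. Theorem \ref{main} remains true with $\mu_p(k,i)$ and
$\mu_p(\ell,i)$ in place of \eqref{cent} if and only if
\[
\beta_n:=\frac{\ell}{\sqrt k}\,\frac{C_nR_1(z_n)}{R_2(x_n)}\to0 .
\]
This holds for every $F\in\Gamma$ if $\ell=O(k^{1/2-\eta})$ for some $\eta>0$,
and for $F\in D(\psi_\gamma)$ if $\ell=O(k^{1/2})$.
\end{corollary}

\begin{proof}
A relative change of $o(m^{-1/2})$ in $\mu_p(m,j)$ leaves Theorem \ref{basic}
intact, and with it Theorems \ref{ratios} and \ref{main}. Conversely, row $0$
keeps its limit only if the relative change in $\tau$ is $o(k^{-1/2})$.
Splitting the integrals at $q_j$ gives, for $i<j<m$,
\begin{align*}
\mu_1(m,i)-\mu_1(m,j)&=(j/m)\,\mu_1(j,i),\\
\mu_2(m,i)-\mu_2(m,j)&=(j/m)\,\{\mu_2(j,i)+(q_j-q_m)\mu_1(j,i)\}.
\end{align*}
The proof of \eqref{mean} shows that $\mu_p(j,i)\sim r_pa_j^p$ whenever $i/j\to0$
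and $j/n\to0$. For $(m,j,i)=(\ell,1,0)$ the relative changes are therefore
$O(\ell^{-3/4})$, by Lemma \ref{rv}(i) with $\varepsilon=1/8$. For
$(m,j)=(k,\ell)$ recall that $a_k=O(C_n)$ and $a_\ell=o(C_n)$. The relative
change is then $O(\beta_n/\sqrt k)$ for $p=1$, and is equivalent to
$\beta_n/\sqrt k$ for $p=2$. This proves the criterion. Finally, Lemma
\ref{rv} gives $\beta_n=O(\sqrt k\,(\ell/k)^{1+\theta-2\varepsilon})$ for every
$\varepsilon>0$, which yields the two sufficient conditions.
\end{proof}

The only case of \cite{lob} left out by these sufficient conditions is
$\eta=\theta=0$. There its centering can fail, although Theorem \ref{main} still
holds.

\begin{example}
Let $F(x)=1-1/x$ for $x\ge1$. Then $f=b=0$, $R_1=R_2=1$ and $C_n=\log(k/\ell)$.
For $\ell=\lfloor\sqrt{k/\log k}\rfloor$ we have $\ell=o(\sqrt k)$, but
$\beta_n\sim\frac12\sqrt{\log k}$. Hence
$\sqrt k\,\{A_n(1,k,\ell)-\mu_2(k,1)\}\to_P-\infty$.
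\end{example}

\begin{remark}
In case (a) our matrices agree with those printed in \cite{lob}, except that the
first entry of $\Sigma^*$ is $1/4$ and not $1/2$. The entries $1,2,5$ printed
there already force the value $1-2+5/4$. In the Weibull cases several entries
differ. As an independent check, let $Y_1$ be uniform, so that $\gamma=1$. Then
$n^\nu T_n(3)$ has the law of
$\sum_{\ell<i\le k}E_i\big/\sum_{\ell<i\le k}(i/k)E_i$, with $E_i$ independent
standard exponential variables. Its asymptotic variance in row $3^*$ is
$4\int_0^1(1-2t)^2dt=4/3=(\gamma+1)^2w_{11}$, whereas the printed formula gives
$52/3$.
\end{remark}

\begin{remark}
In case (c), \cite{lob} normalizes rows $6$ and $7$ by $\sqrt\ell\,C_n/R_1(z_n)$
and $\sqrt\ell\,C_n^2/R_2(z_n)$. Since $C_n/a_\ell\to\infty$, the resulting
coordinates are not tight. These factors suit $T_n(6)-1/c_n(6)$ and
$T_n(7)-1/c_n(7)$ instead. For those differences the proof of Theorem
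\ref{ratios} gives the linear terms $W_\ell(g_1)$ and $W_\ell(g_2)$, so Theorem
\ref{main} holds with the signs of these two coordinates reversed.
\end{remark}

\begin{remark}
The value $\gamma=2$ is excluded from L\^o's theorem, and only the coordinate
$T_n(3)$ is affected by it. By \eqref{T3}, the conclusion of case (b) holds if
$\lambda_n\to0$. If $\lambda_n\to\lambda\in(0,\infty]$, the vector of case (c) is
asymptotically normal, the linear term of row $3^*$ being
$3\{Z_\ell/\lambda-W_k(e_1)\}$.
\end{remark}

\end{document}
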